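# Tight bounds for expander codes over reals: random local subspaces and iterative decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guruswami, Lee, and Wigderson build Euclidean sections of $\ell_1^N$ from a $d$-regular expander on $n$ vertices and a local subspace of $\mathbb{R}^d$. Their distortion bound and their iterative decoding bound both lose a factor $2^{O(\log_d n)}$. We show that the first loss is real, and we find its base. For a random sign local subspace of codimension $\eta d$, with $\eta<1/2$ fixed and $d\to\infty$, every graph with second eigenvalue $O(\sqrt d)$ gives distortion of order $((1-\eta)/\eta)^{(1/2+o(1))\log_d n}$. For small $\eta$, an exponential lower bound holds on all $d$-regular graphs.**

**The second loss is an artifact of the analysis. For large $d$, the same decoder has $\ell_1$-$\ell_1$ approximation factor $O(\log_d n)$. A suitably chosen local subspace and edge ordering show that this is tight.**

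## I. Introduction

The *distortion* of a subspace $X\subseteq\mathbb{R}^N$ is
$$\Delta(X)=\max_{0\ne x\in X}\frac{\sqrt N\,\|x\|_2}{\|x\|_1}.$$
Random subspaces of dimension $N/2$ have bounded distortion [4], [12]. Distortion also governs error correction over the reals. Suppose a decoder receives $\mathbf c+\mathbf f$ with $\mathbf c\in X$ and returns $\mathbf c'$. Let $\sigma_t(\mathbf f)$ keep only the $\lfloor t\rfloor$ entries of $\mathbf f$ that are largest in absolute value. The $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ guarantees with factor $D$ are
$$\|\mathbf c'-\mathbf c\|_1\le D\,\|\mathbf f-\sigma_t(\mathbf f)\|_1, \tag{1}$$
$$\|\mathbf c'-\mathbf c\|_2\le \frac{D}{\sqrt t}\,\|\mathbf f-\sigma_t(\mathbf f)\|_1. \tag{2}$$
Kashin and Temlyakov [13] showed that (2) is achievable with bounded $D$ precisely for $t$ up to order $N/\Delta(X)^2$.

Guruswami, Lee, and Wigderson [6], [7], following [5], place the coordinates on the edges of a $d$-regular expander with $n$ vertices. The $d$ coordinates at each vertex must lie in a local subspace $L$. When $L$ has bounded distortion, they prove that the resulting subspace has distortion $2^{O(\log_d n)}$. Taking $d=n^{\delta/2}$ and letting $L$ be the kernel of a random sign matrix, they obtain dimension at least $N/2$ and distortion $2^{O(1/\delta)}$ from $N^\delta$ random bits. They also give an iterative decoder that satisfies (1) with $t=\Omega(N)$ and $D=2^{O(\log_d n)}$, and they leave open whether a bound of the form (2) can be achieved.

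Two earlier results suggest that the distortion bound is tight. An example of Alon [6, Theorem 8] uses a graph designed around a badly spread vector supported on a tree. Guruswami, Manohar, and Mosheiff [8] prove an exponential lower bound for a different ensemble, the kernels of random biregular sign matrices. Their proof uses a tree-like neighborhood and the least singular value of the whole random matrix. Neither result rules out an improvement of the construction in [7] through a good choice of expander, and neither identifies the base of the exponential.

We determine the distortion of that construction on *every* graph with second eigenvalue $O(\sqrt d)$, for large $d$. With the parameters above and local codimension $d/4$, the answer is
$$\Delta=\Theta\big(3^{1/\delta}\big).$$
We assume nothing about short cycles, so the check matrix may have arbitrarily small nonzero singular values. We show by a trace argument that such singular values are too few to matter. When the local codimension is a small fraction of $d$, the argument needs no expansion at all.

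We then analyze the decoder of [7], without changing it. For large $d$, its factor in (1) is $O(\log_d n)$. For a large constant degree, this replaces a power of $N$ by $\log N$. We give an example that attains this factor. The same analysis yields (2) with $D=2^{O(\log_d n)}$, and for the random local subspace no decoder can improve the order of this exponent. Constant factors in (1) are known by other methods: global linear programming on Tanner matrices [2], and matching pursuit on lossless expanders [11].

Our distortion lower bounds use a property of $L^\perp$ that random local subspaces have. We do not prove them for every $L$ of bounded distortion. The decoding upper bounds do hold for every such $L$. Precise statements follow.

## II. The distortion of Tanner subspaces

In this section $G=(V,E)$ is a simple $d$-regular graph with $n$ vertices and $N=nd/2$ edges, and
$$r=\log_d n .$$
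The set $E(v)$ of edges at each vertex $v$ carries an arbitrary order. All results of this section hold for every choice of these orders.

*Definition 1:* For a subspace $L\subseteq\mathbb{R}^d$, let
$$T(G,L)=\{x\in\mathbb{R}^E : x_{E(v)}\in L\text{ for all }v\in V\}.$$
If $L$ has codimension $\eta d$, then $\dim T(G,L)\ge RN$, where $R=1-2\eta$.

*Definition 2 (Mixing):* Let $e(S,S')$ count the ordered adjacent pairs in $S\times S'$. The graph $G$ is *$\lambda$-mixing* if for all $S,S'\subseteq V$,
$$e(S,S')\le \frac{2d}{n}|S||S'|+\lambda\sqrt{|S||S'|}.$$

An $(n,d,\lambda)$-expander is a $d$-regular graph on $n$ vertices whose adjacency eigenvalues, apart from the top one, have absolute value at most $\lambda$. By the expander mixing lemma [1], such a graph and its bipartite double cover are both $\lambda$-mixing. Substituting into Definition 2 gives the usual shrinking property of a $\lambda$-mixing graph: if $|S|\le\alpha|V|/4$, then
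$$\big|\{v: v\text{ has more than }\alpha d\text{ neighbors in }S\}\big|\le\Big(\frac{2\lambda}{\alpha d}\Big)^2|S|. \tag{3}$$

Let $P$ be the orthogonal projection onto $L^\perp$. Let $P_I$ be its principal submatrix on $I\subseteq[d]$. The operator norm $\|P_I\|$ is the maximum of $\|y_I\|_2^2$ over unit vectors $y\in L^\perp$. Likewise, $\|\mathrm{Id}-P_I\|$ is the same maximum over unit vectors of $L$.

*Definition 3 (Balance):* A subspace $L$ of codimension $\eta d$ is *$K$-balanced* if $\|P_I-\eta\,\mathrm{Id}\|\le K(|I|/d)^{1/3}$ for every nonempty $I\subseteq[d]$.

Thus, with $\varepsilon=K(|I|/d)^{1/3}$, all $y\in L^\perp$ and $z\in L$ satisfy
$$\|y_I\|_2^2\le(\eta+\varepsilon)\|y\|_2^2,\qquad \|z_I\|_2^2\le(1-\eta+\varepsilon)\|z\|_2^2 . \tag{4}$$
Lemma 5 below shows that the kernel of a random sign matrix is $K$-balanced for an absolute constant $K$.

**Theorem 1:** Fix $\eta_0>0$ and $K,C_0\ge1$. There are $c,C,d_0>0$ such that the following holds for $d\ge d_0$. Let $L\subseteq\mathbb{R}^d$ be $K$-balanced of codimension $\eta d$, where $\eta_0\le\eta<1/2$, and put $\rho=(1-\eta)/\eta$.

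(a) If $G$ is $d^{0.9}$-mixing, then
$$\Delta(T(G,L))\ge c\,\sqrt R\;\rho^{r/2}\exp\Big(-\frac{Cr}{\ln d}\Big).$$

(b) If $G$ is $C_0\sqrt d$-mixing, then
$$\Delta(T(G,L))\le C\sqrt{\min\{r,1/R\}}\;\rho^{r/2}\exp\Big(\frac{Cr\ln\ln d}{\ln d}\Big).$$

For fixed $\eta$, the two bounds agree up to a constant factor as soon as $\ln d\ge\sqrt{\ln n\,\ln\ln n}$.

**Corollary 2:** Fix $0<\delta\le1/2$. Let $G$ be an $(n,d,O(\sqrt d))$-expander with $d=\Theta(n^{\delta/2})$, and let $L$ be the kernel of a uniformly random $\eta d\times d$ sign matrix. Each of the following holds with probability $1-o(1)$ as $n\to\infty$, with implied constants independent of $\delta$.

(a) If $\eta=1/4$, then $\Delta(T(G,L))=\Theta(3^{1/\delta})$.

(b) If $1/4\le\eta<1/2$, then
$$\ln\Delta(T(G,L))=\frac1\delta\ln\frac{1+R}{1-R}+O\Big(\ln\frac1\delta\Big).$$

Both parts follow from Theorem 1 and Lemma 5, since $r\to2/\delta$. For the lower bound in (b) when $R<\delta$, use $\Delta\ge1$. By (b), the distortion is polynomial in $1/\delta$ exactly when $R=O(\delta\ln(1/\delta))$.

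The next result shows that, as $\eta\to0$, no graph improves the leading term of the exponent.

**Theorem 3:** There are absolute constants $\eta_1,c_1>0$ with the following property. Fix $0<\eta\le\eta_1$, and let $L$ be the kernel of a uniformly random $\eta d\times d$ sign matrix. With probability $1-o(1)$ as $d\to\infty$, *every* $d$-regular graph $G$ satisfies
$$\Delta(T(G,L))\ge c_\eta\Big(\frac{c_1}{\eta\ln(1/\eta)}\Big)^{r/2},$$
where $c_\eta>0$ depends only on $\eta$.

### A. The lower bounds

We approximate the projection onto $T(G,L)$ by a polynomial in the check matrix. A function of the check matrix is applied to a coordinate vector in [9], and Chebyshev polynomials are a classical source of decay estimates [3]. Bounding a quadratic form through an orientation of small out-degree is also a known device [10]. Here we control the spectrum only on small sets of checks, and we pass to exact kernel vectors through the Frobenius norm.

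**Lemma 4:** Let $L$ have codimension $\eta d$ with $0<\eta<1/2$, and let $k$ be a positive integer. Suppose $\|P_I\|\le\theta<1/2$ whenever $|I|\le k$. Put
$$\tau=\frac{1-\theta}{\theta},\qquad j=\lfloor\log_{d\tau}(n/d)\rfloor .$$
If every set $S$ of at most $2d^j$ vertices spans at most $k|S|$ edges, then
$$\Delta(T(G,L))\ge\tfrac14\sqrt R\,\tau^{j/2}.$$

*Proof:* Let $X=T(G,L)$, and let $\mathcal Y=\bigoplus_{v\in V}L^\perp$, which has dimension $2\eta N$. Define $A:\mathbb{R}^E\to\mathcal Y$ by $(Ax)_v=Px_{E(v)}$. Then $\ker A=X$ and $(A^{\mathsf T}y)_{uv}=y_u(uv)+y_v(uv)$. Hence the operator $W=AA^{\mathsf T}-\mathrm{Id}$ on $\mathcal Y$ satisfies
$$\langle y,Wy\rangle=2\sum_{uv\in E}y_u(uv)\,y_v(uv).$$

*Small sets.* Let $|S|\le2d^j$. By Hall's theorem, the edges inside $S$ can be oriented with all out-degrees at most $k$. Let $y\in\mathcal Y$ be a unit vector supported on $S$, and set $a=\sum_{u\to v}y_u(uv)^2$. The hypothesis on $P$ gives $a\le\theta$. Also $\sum_{u\to v}y_v(uv)^2\le1-a$. By Cauchy–Schwarz,
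$$|\langle y,Wy\rangle|\le2\sqrt{a(1-a)}\le b:=2\sqrt{\theta(1-\theta)}.$$
So the compression $W_S$ of $W$ to $S$ has norm at most $b$.

*The polynomial.* Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$. Since $1/b=(\tau^{1/2}+\tau^{-1/2})/2$, we have $\mathrm{Ch}_j(1/b)\ge\tau^{j/2}/2$. Define
$$q(s)=\frac{\mathrm{Ch}_j((1-s)/b)}{\mathrm{Ch}_j(1/b)}.$$
Then $q(0)=1$, and $|q|\le2\tau^{-j/2}$ on $[1-b,1+b]$.

Let $y\in\mathcal Y$ be a unit vector supported at one vertex, and let $S$ be the ball of radius $j$ around that vertex. Then $|S|\le2d^j$, and $W^iy=W_S^iy$ for all $i\le j$. Therefore $\|q(AA^{\mathsf T})y\|_2\le2\tau^{-j/2}$. Summing over an orthonormal basis of such vectors gives
$$\|q(AA^{\mathsf T})\|_F^2\le 8\eta N\tau^{-j}\le4N\tau^{-j}.$$

*Passing to the kernel.* Let $\Pi$ be the orthogonal projection onto $X$, so that $\|\Pi\|_F^2\ge RN$. The operators $A^{\mathsf T}A$ and $AA^{\mathsf T}$ have the same nonzero eigenvalues, with multiplicity. Since $q(0)=1$,
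$$\|q(A^{\mathsf T}A)-\Pi\|_F^2\le\|q(AA^{\mathsf T})\|_F^2\le\frac4R\,\tau^{-j}\,\|\Pi\|_F^2 .$$
Hence some nonzero column $x$ of $\Pi$ is within $\ell_2$-distance $2R^{-1/2}\tau^{-j/2}\|x\|_2$ of the corresponding column of $q(A^{\mathsf T}A)$. The latter column is supported on a ball of radius $j$ in the line graph of $G$, and such a ball contains at most $2d^j$ edges. Applying Cauchy–Schwarz on and off this ball,
$$\frac{\|x\|_1}{\sqrt N\|x\|_2}\le\sqrt{\frac{2d^j}{N}}+\frac{2\tau^{-j/2}}{\sqrt R}\le\frac{4\tau^{-j/2}}{\sqrt R}.$$
The last step uses $(d\tau)^j\le n/d$. ∎

In both applications we use the estimate
$$j\ge r-2-\frac{r\ln\tau}{\ln d}. \tag{5}$$

*Proof of Theorem 1(a):* Take $k=\lfloor d^{0.9}\rfloor$ and $\theta=\eta+Kd^{-1/30}$. If $\theta\ge1/2$, then $\rho\le\exp(O(d^{-1/30}))$, and the claim follows from $\Delta\ge1$.

Otherwise $\tau=\rho\exp(-O(d^{-1/30}))$ and $1<\tau\le1/\eta_0$. By mixing, a set $S$ with $|S|\le2d^j\le2n/d$ spans at most $\frac12(4+d^{0.9})|S|\le k|S|$ edges. Now apply Lemma 4 and (5). ∎

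*Proof of Theorem 3:* Take $k=\eta d$ and $\theta=K\eta\ln(1/\eta)$, as Lemma 5 permits. Choose $\eta_1$ small enough that $\theta<1/3$.

Suppose some $S$ with $|S|\le2d^j$ spans more than $k|S|$ edges. Vectors supported on these edges are subject to at most $k|S|$ linear constraints, so a nonzero one lies in $T(G,L)$. Its support has size at most $d^{j+1}$. Thus $\Delta\ge\sqrt{N/d^{j+1}}\ge\tau^{j/2}$.

If there is no such $S$, then Lemma 4 applies. In both cases, (5) gives
$$\Delta\ge c_\eta(\tau/2)^{r/2}\ge c_\eta(3\theta)^{-r/2}$$
for large $d$. ∎

### B. The upper bound

As in [6], we peel a small vertex set in layers. Estimating each layer separately loses an extra constant per layer. We avoid this by combining all layers in one weighted inequality.

*Proof of Theorem 1(b):* Let $x\in T(G,L)$. Put $\alpha_0=(\eta_0/2K)^3$ and $\alpha=(\ln d)^{-3}$.

*Two preliminary steps.* For $F\subseteq E$, let $H(F)$ be the set of vertices that meet more than $\alpha_0d$ edges of $F$. Let $F'$ be the set of edges inside $H(F)$. By (4), every $v\notin H(F)$ satisfies $\|x_{E(v)}\|_2^2\le(2/\eta_0)\|x_{E(v)\setminus F}\|_2^2$. Summing over these vertices,
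$$\|x_{E\setminus F'}\|_2^2\le(4/\eta_0)\,\|x_{E\setminus F}\|_2^2. \tag{6}$$

Now let $F$ consist of the $\lfloor\alpha_0^2N/4\rfloor$ coordinates where $|x|$ is largest. Then $\|x_{E\setminus F}\|_2^2=O(\|x\|_1^2/N)$ and $|H(F)|\le\alpha_0n/4$. Put $U_1=H(F')$. By (3), $|U_1|=O(n/d)\le\alpha n/4$. Let $a_0$ be the sum of $x_e^2$ over the edges not inside $U_1$. Two applications of (6) give
$$a_0=O(\|x\|_1^2/N). \tag{7}$$

*Layers.* Put $U_0=V$. For $t\ge1$, let $U_{t+1}$ consist of the vertices of $U_t$ with more than $\alpha d$ neighbors in $U_t$. By (3), $|U_{t+1}|\le O((\ln d)^6/d)\,|U_t|$. So the last index $h$ with $U_h\neq\emptyset$ satisfies
$$h\le r+1+O(r\ln\ln d/\ln d). \tag{8}$$
The *level* $\ell(v)$ of a vertex is the largest $t$ with $v\in U_t$. The level of an edge is the smaller of the levels of its endpoints. Let $a_t$ be the sum of $x_e^2$ over the edges of level $t$; for $t=0$ this agrees with the definition above.

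For a vertex $v$ of level $t\ge1$, let $\mathrm{up}(v)$ be the sum of $x_e^2$ over its edges into $U_t$. Let $\mathrm{down}(v)$ be the sum over its other edges. There are at most $\alpha d$ edges of the first kind, so (4) gives
$$\mathrm{up}(v)\le\bar\rho\cdot\mathrm{down}(v),\qquad \bar\rho:=\frac{1-\eta+K/\ln d}{\eta-K/\ln d}=\rho\,e^{O(1/\ln d)}.$$

*Weights.* Let $w_t=1+\bar\rho+\dots+\bar\rho^{\,h-t}$. This sequence decreases, and $\bar\rho w_t=w_{t-1}-1$. Every edge of level $t\ge1$ is counted in $\mathrm{up}(v)$ for some $v$ of level $t$. Every edge of level $t$ is counted in $\mathrm{down}(v)$ for at most one $v$, and that vertex has $\ell(v)-1\ge t$. Hence
$$\sum_{t\ge1}w_ta_t\le\sum_{v\in U_1}w_{\ell(v)}\,\mathrm{up}(v)\le\sum_{v\in U_1}(w_{\ell(v)-1}-1)\,\mathrm{down}(v)\le\sum_{t\ge0}(w_t-1)a_t .$$
Rearranging gives $\|x\|_2^2=\sum_{t\ge0}a_t\le w_0a_0$. Finally,
$$w_0\le\bar\rho^{\,h}\min\Big\{h+1,\frac{\rho}{\rho-1}\Big\}\le\bar\rho^{\,h}\min\{h+1,1/R\}.$$
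Together with (7) and (8), this proves the bound. ∎

### C. Random local subspaces

**Lemma 5:** There is an absolute constant $K$ with the following property. Let $M$ be a uniformly random $m\times d$ sign matrix with $m=\eta d\le d/2$. With probability $1-o(1)$ as $m\to\infty$, the subspace $L=\ker M$ has codimension $m$, is $K$-balanced, and satisfies $\|P_I\|\le K\eta\ln(1/\eta)$ whenever $|I|\le m$.

*Proof:* We use two known facts, in which $c>0$ is an absolute constant.

- If $d'\ge3m/2$, a random $d'\times m$ sign matrix has least singular value at least $c\sqrt{d'}$, except with probability $2e^{-cd'}$ [14].
- (Hanson–Wright [15].) If $\xi$ has independent coordinates of mean $0$, variance $1$, and absolutely bounded subgaussian norm, then for every matrix $Q$,
$$\Pr\big[|\xi^{\mathsf T}Q\xi-\operatorname{tr}Q|>\varepsilon\big]\le2\exp\big(-c\min\{\varepsilon^2/\|Q\|_F^2,\ \varepsilon/\|Q\|\}\big).$$

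Let $M_I$ consist of the columns indexed by $I$, and put $B_I=M_{I^c}M_{I^c}^{\mathsf T}$. Choose an absolute constant $\alpha_1>0$ small enough for a union bound in the first fact. Then, with probability $1-o(1)$, we have $\|B_I^{-1}\|=O(1/d)$ for all $|I|\le\alpha_1d$. In particular $M$ has rank $m$. By enlarging $K$, we may ignore sets with $|I|>\alpha_1d$, and we may assume $\eta\le\alpha_1$ in the last assertion.

Put $Y_I=M_I^{\mathsf T}B_I^{-1}M_I$ and $s_I=\operatorname{tr}B_I^{-1}=O(\eta)$. The Woodbury identity gives
$$P_I=M_I^{\mathsf T}(B_I+M_IM_I^{\mathsf T})^{-1}M_I=\mathrm{Id}-(\mathrm{Id}+Y_I)^{-1}. \tag{9}$$
Let $|I|=k$, and condition on a value of $B_I$ that satisfies the norm bound above. Apply Hanson–Wright to $\xi=M_Iz$, where $z$ ranges over a $1/4$-net of the unit sphere of size at most $9^k$. This gives
$$\Pr\big[\|Y_I-s_I\mathrm{Id}\|>2\varepsilon\big]\le2\cdot9^k\exp\big(-c'd\min\{\varepsilon^2/\eta,\ \varepsilon\}\big). \tag{10}$$

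Take $\varepsilon=\varepsilon_k:=K_1(k/d)^{1/3}$ for a large constant $K_1$. Since $k\ln(9ed/k)=O(k^{2/3}d^{1/3})$, the bounds (10) sum to $o(1)$ over all $I$. By (9), each $P_I$ is then within $2\varepsilon_k$ of a scalar matrix. The case $k=2$ shows that any two diagonal entries of $P$ differ by at most $4\varepsilon_2$. These entries have average $\eta$. Therefore $\|P_I-\eta\,\mathrm{Id}\|\le4\varepsilon_k+4\varepsilon_2\le10\varepsilon_k$.

For the last assertion it suffices to consider $|I|=m$. Take $\varepsilon=K_1\eta\ln(1/\eta)$ in (10), and sum over the at most $(e/\eta)^m$ such sets. With probability $1-o(1)$, all of them satisfy $\|P_I\|\le\|Y_I\|\le s_I+2\varepsilon$. ∎

## III. Compressed sensing with Tanner subspaces

Theorem 1 limits every decoder, by the following argument from [13]. Suppose (2) holds, and let $x\in T(G,L)$. Viewing the input $x$ as $x+0$ forces the output to be $x$. Viewing it as $0+x$ then gives $\|x\|_2\le D\|x\|_1/\sqrt t$. Hence
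$$D\ge\Delta(T(G,L))\sqrt{t/N}. \tag{11}$$
In the setting of Corollary 2(a), a bounded factor in (2) therefore requires $t=O(9^{-1/\delta}N)$.

We now turn to the decoder of [7]. From here on, $G$ is bipartite with $n$ vertices on each side, and $N=nd$. In a *round*, every vertex $v$ on one side replaces the current vector on $E(v)$ by an $\ell_1$-nearest point of $L$. Ties are broken arbitrarily. An *iteration* is a left round followed by a right round. The decoder runs $p$ iterations and outputs the current vector.

**Theorem 6:** Fix $c_0,C_0\ge1$. There are $\beta=\beta(c_0)>0$ and $C,d_0$ such that the following holds. Let $G$ be the double cover of an $(n,d,C_0\sqrt d)$-expander with $d\ge d_0$. Let $\Delta(L)\le c_0$, and let $p\ge\log_dn+1$. On input $\mathbf c+\mathbf f$ with $\mathbf c\in T(G,L)$, the output $\mathbf c'$ satisfies
$$\|\mathbf c'-\mathbf c\|_1\le Cp\,\|\mathbf f-\sigma_{\beta N}(\mathbf f)\|_1, \tag{12}$$
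$$\|\mathbf c'-\mathbf c\|_2\le\frac{\sqrt2\,(4c_0)^{2p}}{\sqrt N}\,\|\mathbf f-\sigma_{\beta N}(\mathbf f)\|_1. \tag{13}$$

With $p=\lceil\log_dn\rceil+1$, the two factors are $O(\log_dn)$ and $2^{O(\log_dn)}$. For balanced $L$ with fixed $\eta<1/2$, the second exponent has the best possible order, by (11) and Theorem 1(a). The first factor is tight for this decoder.

**Theorem 7:** Let $L^*\subseteq\mathbb{R}^d$ satisfy $\Delta(L^*)\le c_0$, where $d\ge8c_0^2$, and let $p\ge1$. There is a subspace $L\subseteq\mathbb{R}^d$ with $\dim L\ge\dim L^*-1$ and $\Delta(L)\le6c_0$ such that the following holds. Every $d$-regular bipartite graph has an ordering of the sets $E(v)$ and an input $\mathbf f\ne0$ (with $\mathbf c=0$) for which all local minimizers are unique and, after $p$ iterations,
$$\|\mathbf c'\|_1\ge2p\,\|\mathbf f\|_1 .$$

Stopping early does not help. Suppose $x\in T(G,L)$ has $x_e\ne0$. Let $\mathbf f$ be the restriction of $x$ to the at most $2d^{2p}$ edges within distance $2p$ of $e$ in the line graph. On input $\mathbf f$, the current vector after $t$ rounds still agrees with $x$ within distance $2p-t$ of $e$. So the output is nonzero, and (1) fails at sparsity $\beta N$ for every $D$ if $2d^{2p}\le\beta N$.

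### A. The error on small sets

We begin the proof of Theorem 6. Set
$$\alpha=\frac1{32c_0^2},\quad k=\alpha d,\quad\beta=\frac{\alpha^2}2,\quad\lambda=C_0\sqrt d,\quad\kappa=\Big(\frac{2\lambda}{\alpha d}\Big)^2 .$$
Then $d\kappa$ is a constant that is at least $1$. Choose $d_0$ so that $4c_0\sqrt\kappa\le1/2$ and $\kappa\le d^{-1/2}$.

We use the standard local guarantee. If $z'$ is an $\ell_1$-nearest point of $L$ to $z$, and $|I|\le2k$, then
$$\|z'\|_1\le4\|z_{I^c}\|_1. \tag{14}$$
Indeed, $\|z'_I\|_1\le c_0\sqrt{2\alpha}\,\|z'\|_1=\|z'\|_1/4$. Also, $\|z-z'\|_1\le\|z\|_1$ implies $\|z'_{I^c}\|_1-\|z'_I\|_1\le2\|z_{I^c}\|_1$.

Subtracting $\mathbf c$ from all iterates, we may assume $\mathbf c=0$. Let $\mathbf f^t$ be the vector after round $t$, and let $V_t$ be the side decoded in that round. Let $F$ be the support of $\sigma_{\beta N}(\mathbf f)$, and put $\gamma=\|\mathbf f_{E\setminus F}\|_1$.

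As in [7], [16], we track a shrinking set of bad vertices. Let $S_1\subseteq V_1$ consist of the vertices that meet more than $k$ edges of $F$. Let $S_{t+1}\subseteq V_{t+1}$ consist of the vertices with more than $k$ neighbors in $S_t$. Since $|S_1|\le\alpha n/2$, (3) gives
$$|S_t|\le\kappa^{t-1}\alpha n/2 .$$
Our assumption on $p$ implies $\kappa^{2p-1}\le1/n$, so $S_{2p}=\emptyset$.

Let $\mathbf g^t$ be $\mathbf f^t$ with all edges at $S_t$ set to zero. Then $\mathbf g^{2p}=\mathbf c'$, and $\mathbf g^t_{E(v)}\in L$ for every $v\in V_t$. For $v\in V_t$, write $\mu_t(v)=\|\mathbf g^t_{E(v)}\|_1$. By (14), $\|\mathbf g^1\|_1\le4\gamma$. For $t\ge2$ and any set $I_v\subseteq E(v)$ of at most $k$ edges, we have
$$\mu_t(v)\le4\,\|\mathbf g^{t-1}_{E(v)\setminus I_v}\|_1 . \tag{15}$$
This is trivial for $v\in S_t$. For other $v$, apply (14) to the union of $I_v$ and the edges from $v$ to $S_{t-1}$.

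The freedom to choose $I_v$ lets us show that the error cannot concentrate on few vertices.

**Lemma 8:** For every $t\ge1$ and every $\nu:V_t\to[0,\infty)$,
$$\sum_{v\in V_t}\sqrt{\nu(v)}\,\mu_t(v)\le4(4c_0)^{t-1}\gamma\cdot\max\Big\{\frac{2\|\nu\|_1}{n},\ \kappa^{t-1}\|\nu\|_\infty\Big\}^{1/2}.$$

*Proof:* The case $t=1$ follows from $\|\mathbf g^1\|_1\le4\gamma$. Let $t\ge2$, and put $\Lambda=d\max\{2\|\nu\|_1/n,\ \kappa\|\nu\|_\infty\}$. Delete the vertices of $G$ one at a time, using two rules:

- a vertex of $V_t$ may be deleted if it has at most $k$ remaining neighbors;
- a vertex of $V_{t-1}$ may be deleted if its remaining neighbors have total $\nu$-weight at most $\Lambda$.

We claim that every vertex is eventually deleted. Otherwise the process stops at nonempty sets $U\subseteq V_{t-1}$ and $U'\subseteq V_t$. Let $Z$ be the sum of $\nu(v)$ over the edges $uv$ with $u\in U$ and $v\in U'$. Since no rule applies, $Z>\Lambda|U|$ and $Z\ge k\,\nu(U')$. The eigenvalue bound, together with $\lambda^2\|\nu\|_\infty\le k\Lambda/4$, gives
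$$Z\le\frac dn\|\nu\|_1|U|+\lambda\sqrt{\|\nu\|_\infty\,\nu(U')\,|U|}\le\frac{\Lambda|U|}2+\frac12\sqrt{k\,\nu(U')\,\Lambda|U|}<Z,$$
a contradiction.

Assign each edge to the endpoint that is deleted first, and let $I_v$ be the set of edges assigned to a vertex $v$. Then $|I_v|\le k$ for $v\in V_t$. For $u\in V_{t-1}$, define
$$\nu'(u)=\frac1d\sum_{uv\in I_u}\nu(v).$$
Then $\|\nu'\|_1\le\|\nu\|_1$ and $\|\nu'\|_\infty\le\Lambda/d$. By (15), Cauchy–Schwarz, and $\Delta(L)\le c_0$,
$$\begin{aligned}\sum_{v}\sqrt{\nu(v)}\,\mu_t(v)&\le4\sum_u\sum_{uv\in I_u}\sqrt{\nu(v)}\,|\mathbf g^{t-1}_{uv}|\\&\le4\sum_u\sqrt{d\,\nu'(u)}\;\|\mathbf g^{t-1}_{E(u)}\|_2\\&\le4c_0\sum_u\sqrt{\nu'(u)}\,\mu_{t-1}(u).\end{aligned}$$
The induction hypothesis for $\nu'$ completes the proof. ∎

### B. Analysis of the decoder

*Proof of Theorem 6:* When nearest-point maps onto two sets are alternated, the step lengths never increase, because the previous point is always a candidate. We show that bad vertices disturb this monotonicity only by a summable amount.

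For $t\ge2$, let $D_t=\|\mathbf g^t-\mathbf g^{t-1}\|_1$. By (15), $\|\mathbf g^2\|_1\le16\gamma$, so $D_2\le20\gamma$.

Let $t\ge3$, and let $\Gamma_t\subseteq V_t$ be the set of neighbors of $S_{t-1}$. It contains $S_t$. For $v\in V_t\setminus\Gamma_t$, the vector $\mathbf g^t_{E(v)}$ is a nearest point of $L$ to $\mathbf g^{t-1}_{E(v)}$. Since $\mathbf g^{t-2}_{E(v)}$ also lies in $L$,
$$\|(\mathbf g^t-\mathbf g^{t-1})_{E(v)}\|_1\le\|(\mathbf g^{t-2}-\mathbf g^{t-1})_{E(v)}\|_1 .$$
For $v\in\Gamma_t$, the triangle inequality gives the same bound with the extra term $\mu_t(v)+\mu_{t-2}(v)$. Summing over $V_t$,
$$D_t\le D_{t-1}+\sum_{v\in\Gamma_t}\big(\mu_t(v)+\mu_{t-2}(v)\big).$$
Apply Lemma 8 at times $t$ and $t-2$, with $\nu$ the indicator of $\Gamma_t$. Both $2|\Gamma_t|/n$ and $\kappa^{t-3}$ are at most $d\kappa^{t-2}$. Hence
$$D_t-D_{t-1}\le8(4c_0)^{t-1}\sqrt{d\kappa^{t-2}}\;\gamma\le128c_0^2\sqrt{d\kappa}\cdot2^{-(t-3)}\gamma .$$
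So $D_t=O(\gamma)$ uniformly in $t$, and
$$\|\mathbf c'\|_1\le\|\mathbf g^1\|_1+\sum_{t=2}^{2p}D_t=O(p\gamma).$$
This is (12).

For (13), apply Lemma 8 with $t=2p$ and $\nu=\mu_{2p}^2$. Since $\kappa^{2p-1}\le1/n$, the first term attains the maximum. We get $\|\mu_{2p}\|_2\le4(4c_0)^{2p-1}\gamma\sqrt{2/n}$. Finally, $\|\mathbf c'\|_2\le c_0\|\mu_{2p}\|_2/\sqrt d$. ∎

### C. An example with linear growth

We plant in $L$ a four-dimensional system on which the decoder takes steps of almost constant length.

*Proof of Theorem 7:* Let $s=\lfloor d/(8c_0^2)\rfloor\ge d/(16c_0^2)$. Choose disjoint sets $I_1,\dots,I_4\subseteq[d]$ of size $s$. For $a\in\mathbb{R}^4$, let $\Phi(a)=\sum_ia_i\mathbf 1_{I_i}$. Let $L'$ consist of the vectors of $L^*$ that sum to zero on each $I_i$. For a parameter $0<\zeta<1$, define
$$w=\big(1,\ \zeta,\ -\tfrac12,\ \tfrac12\big),\qquad L=\Phi(w^\perp)\oplus L'.$$
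The sum is orthogonal, so $\dim L\ge3+(\dim L^*-4)$.

*Distortion.* Let $z=\Phi(a)+z'\in L$ with $z'\in L'$. Then $a_i$ is the average of $z$ on $I_i$. So $\|\Phi(a)\|_1\le\|z\|_1$ and $\|z'\|_1\le2\|z\|_1$. It follows that
$$\|z\|_2\le\Big(\frac1{\sqrt s}+\frac{2c_0}{\sqrt d}\Big)\|z\|_1\le\frac{6c_0}{\sqrt d}\|z\|_1 .$$

*Local decoding.* We claim that, for every $a\in\mathbb{R}^4$, the unique $\ell_1$-nearest point of $L$ to $\Phi(a)$ is
$$\Phi(a_1-\langle w,a\rangle,\ a_2,\ a_3,\ a_4).$$
The vector $\Phi(w)$ is orthogonal to $L$. Its entries equal $1$ on $I_1$ and have smaller absolute value elsewhere. Hence every $z\in L$ satisfies $\|\Phi(a)-z\|_1\ge s|\langle w,a\rangle|$, with equality only if $\Phi(a)-z$ is supported on $I_1$. The displayed point attains equality.

Two minimizers therefore differ by a vector $\Phi(a')+z'\in L$ supported on $I_1$. Then $z'\in L^*$ has at most $4s<d/c_0^2$ nonzero entries, which forces $z'=0$. So $a'\in w^\perp$ is a multiple of $(1,0,0,0)$, and $a'=0$. This proves the claim.

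*The orbit.* By König's theorem, $G$ has a proper edge coloring with colors $[d]$. At left vertices, put color $i$ in position $i$. At right vertices, put it in position $\pi(i)$, where the permutation $\pi$ exchanges $I_1$ with $I_2$ and $I_3$ with $I_4$.

Consider a vector that equals $a_i$ on the edges with colors in $I_i$ and vanishes elsewhere. Left vertices see $\Phi(a_1,a_2,a_3,a_4)$, and right vertices see $\Phi(a_2,a_1,a_4,a_3)$. Let $\mathbf f$ be the vector of this form with $a=(0,0,1,-1)$. By the claim, all iterates keep this form, and the left and right rounds perform the updates
$$a_1\leftarrow1-\zeta a_2,\qquad a_2\leftarrow-1-\zeta a_1 .$$
After $p$ iterations,
$$a_1=\sum_{i=0}^{2p-2}\zeta^i,\qquad a_2=-\sum_{i=0}^{2p-1}\zeta^i .$$
As $\zeta\to1$, the ratio $\|\mathbf c'\|_1/\|\mathbf f\|_1=(|a_1|+|a_2|+2)/2$ tends to $2p+\frac12$. Choosing $\zeta$ close enough to $1$ completes the proof. ∎
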